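# COUNTING THE STEPS OF AN EXACT PENALTY METHOD FOR QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han's method for strictly convex quadratic programs moves through infeasible points toward least-squares solutions of the violated constraints. It is finite, but an active set may recur, and the known proof does not count the steps. We show that no bound in terms of the numbers $n$ of variables and $m$ of constraints alone is possible, even for $n=2$, $m=3$. Nevertheless, in exact arithmetic, the method solves a regular problem within $(mL)^{O(n)}$ steps, where $L$ is a logarithmic condition number. The order of the exponent is best possible. With one added sign test, the method proves an infeasible problem infeasible within the same bound. We also bound the steps of Newton's method with exact line-search for $\|(Ax-b)_+\|^2$ when the level sets are bounded.

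AMS (MOS) Subject Classifications: 90C20, 90C60

Key Words: Quadratic programming, exact penalty function, iteration bounds, generalized Newton method

## 1. INTRODUCTION

Consider the quadratic program

$$\min\ f(x)=\tfrac12x^TMx-c^Tx\qquad\text{s.t.}\quad Ax\le b, \tag{QP}$$

where $A$ is $m\times n$ and $M$ is symmetric positive definite. It is *regular* if it is feasible and the active rows of $A$ are linearly independent at every feasible point.

Han [5] solves (QP) without a feasible start. His method moves toward the minimizer of $f$ among the least-squares solutions of $A_Ix=b_I$, where $I$ contains the violated constraints. It takes its stepsize from the exact penalty function

$$P(x,\alpha)=f(x)+\alpha\|(Ax-b)_+\|,$$

in which the norm is Euclidean. Most of his termination proof is combinatorial. The exception is the treatment of steps with inconsistent equations $A_Ix=b_I$, which rests on compactness [5, Theorem 4.11]. We ask how many such steps there can be.

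The answer must depend on the data. We measure them by a number $L$, defined in Section 2, which is $O(n\log(mnH))$ for integer data bounded by $H$. Already with two variables and three constraints the method can take $\Omega(L)$ steps, although the penalty function is exact from the start.

Our main result is that a regular problem requires at most

$$\min\Big\{(mL)^{O(n)},\ 2^{O(m+\sqrt{L\log(mL)})}\Big\} \tag{1.1}$$

steps. Thus in fixed dimension the number of steps is polynomial in the length of rational data. After a sign test is added, the same bound holds for certifying infeasibility. Throughout we assume exact real arithmetic and count iterations, not bit operations.

The closest relatives of the method are the finite Newton methods for piecewise quadratic functions [4,6,8]. Their termination proofs also use a limit argument. A direct quantitative version of such an argument gives $2^{O(L)}$ steps, which is exponential in the length of the data even in the plane. We know of no published bound for Han's method that removes this dependence. Our argument also applies to Newton's method with exact line-search for $\|(Ax-b)_+\|^2$. If the level sets are bounded, its number of steps is at most $(mL)^{O(n)}$, and at most $(mL)^{O(\log L)}$ times the number of distinct working sets met.

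The exponential examples for pivoting methods [1,2,3,7] concern methods whose steps can be bounded by counting bases or faces. We use one of these constructions to show that the exponent $O(n)$ in (1.1) cannot be replaced by $o(n)$.

Section 2 recalls the method, and Section 3 examines a single step. The count is made in Section 4. Section 5 treats Newton's method, and Section 6 gives the lower bounds.

## 2. THE METHOD

Let $\hat x=M^{-1}c$ and $\|v\|_M^2=v^TMv$. After adding a constant we may assume that $f(x)=\frac12\|x-\hat x\|_M^2$. At a point $x$, let $J_+$ and $J_0$ index the violated and the tight constraints, and let $J=J_+\cup J_0$.

For an index set $I$, let $x^{(I)}$ minimize $f$ over the least-squares solutions of $A_Ix=b_I$. Define two $m$-vectors that vanish outside $I$. The residual $t^{(I)}$ equals $A_Ix^{(I)}-b_I$ on $I$. The multiplier $u^{(I)}$ is, on $I$, the unique vector in the range of $A_I$ for which $\nabla f(x^{(I)})+A^Tu^{(I)}=0$. Then

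$$A^Tt^{(I)}=0,\qquad (u^{(I)})^Tt^{(I)}=0,\qquad (t^{(I)})^T(Ax-b)=\|t^{(I)}\|^2\ \text{ for all }x. \tag{2.1}$$

Starting from any $x^0$ and $\alpha_0>0$, the following instructions are repeated.

1. Set $I=J$. While $x^{(I)}=x^{(J)}$ and some index in $I\cap J_0$ has a negative multiplier, delete the index in $I\cap J_0$ with the most negative one, breaking ties by least index. Stop if any pair $(x^{(I)},u^{(I)})$ so computed is a Karush-Kuhn-Tucker pair of (QP).
2. If $x$ is feasible, $x\ne x^{(J)}$ and $P(x^{(I)},\alpha)>f(x^{(J)})$, reset $I=J$.
3. If $t^{(I)}\ge0$ and $t^{(I)}\ne0$, stop.
4. Set $d=x^{(I)}-x$. Multiply $\alpha$ by the least of $1,10,100,\dots$ that gives
$$\alpha\|A_Id\|\ge\|u^{(I)}\|\,\|(Ax-b)_+\|. \tag{2.2}$$
5. Move to $\bar x=x+\lambda d$, where $\lambda\ge0$ minimizes $P(x+\lambda d,\alpha)$.

We call the final set $I$ the *working set*. Only instruction 3 is new. By (2.1) it can stop the method only on an infeasible problem, and $t^{(I)}$ is then a Farkas certificate.

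Some such test is needed. For the constraints $x\le-1$, $-x\le-1$, with $f=\frac12(x-\frac12)^2$ and $x^0=\frac12$, the original method stays in $(0,\frac12]$ forever while $x^{(I)}=0$. Its infeasibility test $d=0$ is never met.

Let $L\ge2$ be an integer such that $\chi=2^L$ has the following properties.

- The numbers $m$, $\alpha_0$, $1/\alpha_0$, $\|x^0-\hat x\|_M$, $\|A\hat x-b\|$ and all $\|u^{(I)}\|$ are at most $\chi$.
- $\|Av\|\le\chi\|v\|_M$ for all $v$.
- The negative part of each $t^{(I)}$ is zero or has norm at least $1/\chi$.

Such an $L$ exists for all real data. Constants in $O(\cdot)$ are absolute, and $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$.

**Lemma 2.1:** Suppose that the entries of $M,c,A,b,x^0,\alpha_0$ are fractions whose numerators and common denominator are bounded by $H\ge2$. Then we can take $L=O(n\log(mnH))$.

**Proof:** Clearing the denominator changes each quantity by a factor $H^{O(1)}$, so assume that the data are integers. Since $\det M\ge1$, the eigenvalues of $M$ lie between $(nH)^{-n}$ and $nH$. Let $Z$ be a column basis of $A_I$. The entries of $t^{(I)}$ have denominator $\det Z^TZ\le(mH^2)^n$. Also $u_I^{(I)}=Zv$, where
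$$Mx+A_I^TZv=c,\qquad Z^TA_Ix=Z^Tb_I.$$
This is a nonsingular integer system of order at most $2n$, and Cramer's rule bounds $v$. ∎

## 3. BASIC PROPERTIES

Consider a step from an infeasible point $x$, with $\alpha$ already updated. Write $t=t^{(I)}$, $u=u^{(I)}$, $P=P(x,\alpha)$ and

$$z=Ax-b,\quad s=z_+,\quad y=s-z,\quad r=\|s\|,\quad \nu=s/r,$$
$$\rho=\|t\|,\qquad \delta=\|A_Id\|,\qquad \tau=\rho^2/r^2 .$$

Let $-\sigma$ be the derivative of $P(\cdot,\alpha)$ at $x$ along $d$. A bar marks quantities at $\bar x$.

**Lemma 3.1:** We have $t^Ts=\rho^2$, $\delta=\|s-t\|>0$, $r^2=\rho^2+\delta^2$ and

$$\sigma=\|d\|_M^2+u^TAd+\alpha\delta^2/r,\qquad |u^TAd|\le\alpha\delta^2/r. \tag{3.1}$$

In particular $\|d\|_M^2\le\sigma\le\|d\|_M^2+2\alpha\delta^2/r$.

**Proof:** Since $J_+\subseteq I\subseteq J$, the vector $s$ equals $z$ on $I$ and vanishes elsewhere. Hence $t-s$ is $A_Id$ completed by zeros, and (2.1) gives the first identities. The equality $s=t$ is excluded by instruction 3. Next, $\nabla f(x)^Td=-u^TAd-\|d\|_M^2$ and $s^TAd=-\delta^2$. Finally, (2.2) gives $\|u\|\delta\le\alpha\delta^2/r$. ∎

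Rule (2.2) leaves no margin, so the last two terms of $\sigma$ may cancel. The next lemma gives a lower bound on $\sigma$ that survives this cancellation. Since $\|u\|\le\alpha$, we can define

$$\omega=(\alpha^2-\|u\|^2)^{1/2},\qquad P^*=f(x^{(I)})+\omega\rho,\qquad r^*=\alpha\rho/\omega,$$

with $r^*=0$ when $\rho=0$. These numbers depend only on $I$ and $\alpha$.

**Lemma 3.2:** We have $P\ge P^*$, $\rho\le r^*\le r$ and
$$\sigma\ge(P-P^*)+\alpha\tau(r-r^*).$$

**Proof:** Squaring (2.2) gives $\omega\ge\alpha\rho/r$, which with $\omega\le\alpha$ proves the bounds on $r^*$. The vector $u+\omega t/\rho$, read as $u$ if $\rho=0$, has norm at most $\alpha$. Its product with $s$ therefore gives $\alpha r\ge-u^TAd+\omega\rho$. Also

$$f(x+\mu d)=f(x^{(I)})+(1-\mu)u^TAd+\tfrac12(1-\mu)^2\|d\|_M^2. \tag{3.2}$$

Taking $\mu=0$ we obtain $P\ge P^*$ and
$$\sigma=(P-P^*)+\tfrac12\|d\|_M^2+\omega\rho-\alpha\rho^2/r .$$
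For $\rho>0$ the last two terms sum to $\alpha\rho^2(1/r^*-1/r)\ge\alpha\tau(r-r^*)$. ∎

A step from an infeasible point is called *exterior* if $\lambda<1$, and *releasing* if $t$ has a negative entry. By instruction 3, a step that is not releasing has $t=0$. For an exterior step write

$$\bar s=\big((1-\lambda)s+\lambda t\big)_++e, \tag{3.3}$$

where $e\ge0$ is the part of $\bar s$ outside $I$.

**Lemma 3.3:** An exterior step has the following properties.

(a) $\bar s\ge(1-\lambda)s+\lambda t$ and $\bar r\ge(1-\lambda)r>0$.

(b) $\lambda\sigma=\lambda^2\|d\|_M^2+\alpha\big[\tfrac12(r+\bar r)\|\bar\nu-\nu\|^2+\bar\nu^Ty+\nu^T\bar y\big]$.

(c) $P-\bar P\ge\tfrac12\lambda^2\|d\|_M^2+\alpha\,\dfrac r{\bar r}\Big(\bar r-r+\dfrac{\lambda\delta^2}{2r}\Big)_+$.

(d) If the step is not releasing, then $J_+$ grows strictly.

**Proof:** The first part of (a) follows from (3.3), and multiplication by $\nu^T$ gives the second. Thus $P(\cdot,\alpha)$ is differentiable at $\bar x$, and its derivative there along $d$ is zero.

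Subtracting the derivatives at the two ends gives
$$\lambda\sigma=\lambda^2\|d\|_M^2+\alpha(\bar\nu-\nu)^T(\bar z-z).$$
This is (b), because $z=s-y$ and $\nu^Ty=\bar\nu^T\bar y=0$.

Expansion at $\bar x$ gives $P-\bar P=\frac12\lambda^2\|d\|_M^2+\alpha(r-\bar\nu^Tz)$. Let $\tilde r=\|(1-\lambda)s+\lambda t\|$. By (3.3),
$$\bar\nu^Tz\le\bar\nu^Ts\le r\min\{1,\tilde r/\bar r\}.$$
Since $\tilde r^2=r^2-\lambda(2-\lambda)\delta^2$, we have $\tilde r\le r-\lambda\delta^2/(2r)$. This proves (c).

If $t=0$, no violated constraint becomes satisfied. If also $e=0$, then (b) reads $\sigma=\lambda\|d\|_M^2$, contrary to Lemma 3.1. This proves (d). ∎

The positivity of $\bar r$ and part (d) are already in [5, Lemma 4.4 and Theorem 4.12].

**Lemma 3.4:** Throughout the run $1/\chi\le\alpha\le20\chi^3$, and $P$ and $\|z\|$ are at most $2^{O(L)}$. There is a number $\phi=2^{-O(L)}$ such that every releasing step has $r\ge\delta\ge1/\chi$ and
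$$\lambda\sigma\ge P-\bar P\ge\phi .$$

**Proof:** In a releasing step $\delta=\|s-t\|\ge1/\chi$, because $s\ge0$. In the other steps from infeasible points, $\delta=r$. Since $\rho\le\|A\hat x-b\|\le\chi$, rule (2.2) never asks for more than $\chi(1+\chi^2)$. This bounds $\alpha$.

The quotient $P/\alpha=f/\alpha+r$ increases neither in a line-search nor in an update. This bounds $P$, hence $f$, and hence $\|z\|\le\chi+\chi\sqrt{2f}$.

Finally,
$$\|(z+\mu Ad)_+\|\le\|s+\mu Ad\|\le r+\mu\nu^TAd+\mu^2\|Ad\|^2/(2r).$$
In a releasing step it follows that
$$P(x+\mu d,\alpha)\le P-\mu\|d\|_M^2+\tfrac12\mu^2(1+\alpha\chi^3)\|d\|_M^2 .$$
Minimize over $\mu$ and use $\|d\|_M\ge\delta/\chi\ge\chi^{-2}$. The inequality $\lambda\sigma\ge P-\bar P$ holds by convexity. ∎

## 4. THE NUMBER OF STEPS

We first outline the argument. A short step ends because new constraints become violated. We attach to the step a nonnegative linear function of the violations, which jumps at that step and can hardly decrease while the steps stay short. Consequently the vector of violations cannot return to within a factor two of an earlier value, and a run of short steps cannot be long. We then show that every long run contains a long run of short steps.

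A subscript $k$ now refers to the iterate $x^k$ and the step from it. A *block* is a sequence of consecutive exterior steps with the same $\alpha$. Its iterates include its final point. By Lemma 3.3(d), any $m$ consecutive steps of a block include a releasing step.

**Definition 4.1:** A block is *$\eta$-quiet* if, for each of its steps $k$ and each of its iterates $l$,

$$\lambda_k\le\eta,\qquad \alpha\tau_k\max\{r_k-r_l,\ \lambda_k\delta_k^2/r_k\}\le\eta\sigma_k. \tag{4.1}$$

**Lemma 4.2:** Consider an $\eta$-quiet block of at most $B$ steps, where $B^2\sqrt\eta$ is below a small absolute constant. Suppose that, for some number $r$, all its iterates satisfy $r/2\le r_k\le6r$. Put
$$q_k=r\lambda_k\sigma_k/\alpha,\qquad q=\max_kq_k,\qquad v_l=e_l+y_l\ge0 .$$
Then for each step $l$,

$$s_l^Tv_l=0,\qquad q_l\lesssim s_{l+1}^Tv_l, \tag{4.2}$$

and for all iterates $i\le k$ of the block,

$$s_i^Tv_l\le2s_k^Tv_l+E,\qquad\text{where }E\lesssim B^2\sqrt\eta\,q. \tag{4.3}$$

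**Proof:** Let $w_k=\lambda_k(t_k-\tau_ks_k)$. By Lemma 3.1 and (4.1),

$$w_k^Ts_k=0,\qquad \|w_k\|^2=\lambda_k^2\tau_k\delta_k^2\lesssim\eta q_k. \tag{4.4}$$

Lemma 3.3(b) gives $r^2\|\nu_{k+1}-\nu_k\|^2\lesssim q_k$. Since $\nu_l$ vanishes on the support of $e_l$, we obtain

$$r\|\nu_l-\nu_k\|\lesssim B\sqrt q,\qquad \|e_l\|\lesssim\sqrt q. \tag{4.5}$$

The equality in (4.2) holds because $v_l$ vanishes on $I_l$. For the inequality, write
$$(1-\lambda_l)s_l+\lambda_lt_l=\pi s_l+w_l,\qquad \pi=1-\lambda_l(1-\tau_l)\ge\tfrac12 .$$
By (3.3), $\|s_{l+1}-\pi s_l\|\le\|w_l\|+\|e_l\|$. Therefore
$$r\|\nu_{l+1}-\nu_l\|\lesssim\|w_l\|+\|e_l\|.$$
A coordinate $j$ contributes to $s_l^Ty_{l+1}$ only if $\pi s_{l,j}+w_{l,j}<0$. In that case $s_{l,j}\le2|w_{l,j}|$ and $y_{l+1,j}\le|w_{l,j}|$. Hence $s_l^Ty_{l+1}\le2\|w_l\|^2$. Moreover $s_{l+1}^Ty_l=e_l^Ty_l$ and $\lambda_l^2\|d_l\|_M^2\le\eta\lambda_l\sigma_l$. Substitution in Lemma 3.3(b) yields
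$$q_l\lesssim\eta q_l+\|e_l\|^2+e_l^Ty_l=\eta q_l+s_{l+1}^Tv_l .$$
As $\eta$ is small, (4.2) follows.

For (4.3), observe that (2.1) gives $t_k^Tz_l=t_k^Ts_k$, that is,
$$t_k^Ty_l=t_k^T(s_l-s_k).$$
This identity replaces the slacks, which may be large, by a small change in the violations. Using it and $s_k^Te_l\ge0$, we find

$$-\lambda_kt_k^Tv_l\le-w_k^Te_l-r_lw_k^T(\nu_l-\nu_k)+\lambda_k\tau_k\Big[r_k(r_k-r_l)+\tfrac12r_kr_l\|\nu_l-\nu_k\|^2\Big].$$

By (4.1), (4.4) and (4.5), the right side is at most a constant times $(B\sqrt\eta+\eta+\eta B^2)q$, hence at most $CB\sqrt\eta\,q$. Lemma 3.3(a) now gives
$$s_{k+1}^Tv_l\ge(1-\eta)s_k^Tv_l-CB\sqrt\eta\,q .$$
Iterating, with $(1-\eta)^B\ge\frac12$, proves (4.3). ∎

**Corollary 4.3:** Let $\psi=2^{-O(L)}$ be given. Under the hypotheses of Lemma 4.2, all but $O(mL)$ steps satisfy
$$q_l\le CmB^2\sqrt\eta\,q+\psi .$$

**Proof:** Let $\zeta=2^{-O(L)}$. Set aside each step $l$ for which $s_{l+1,j}>2\max_{i\le l}s_{i,j}+\zeta$ for some $j$, the maximum being taken within the block. By Lemma 3.4 there are $O(mL)$ such steps. For any other step,
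$$s_{l+1}^Tv_l\le2m\max_{i\le l}s_i^Tv_l+\zeta\|v_l\|_1\le2mE+\zeta\|v_l\|_1,$$
by (4.3) with $k=l$. Since $\|v_l\|_1\le2^{O(L)}$, the assertion follows from (4.2) for a suitable $\zeta$. ∎

We shall use the standard fact that $p$ affine functions on $R^n$ have at most $\sum_{i\le n}2^i\binom pi\le(2p+1)^n$ sign vectors.

**Theorem 4.4:** There is an integer $B\ge m$ with
$$B\le\min\big\{(mL)^{O(n)},\ 2^{O(\sqrt{L\log(mL)})}\big\}$$
such that no block of $B$ steps is $B^{-10}$-quiet.

**Proof:** Suppose that such a block exists, where $B$ exceeds $m$ and a large absolute constant. We derive a contradiction for each of two choices of $B$. Whenever Lemma 4.2 is used with $r\ge1/\chi$, a releasing step has $q_k\ge q_*:=\phi/(20\chi^4)$.

*First choice.* Let $\zeta=2^{-CL}$ with $C$ large. Label each iterate by the signs of $z_j-2^i\zeta$, for all $j$ and $0\le i\le O(L)$, the last threshold exceeding the bound on $\|z\|$. There are $(mL)^{O(n)}$ labels. Hence for a suitable $B=(mL)^{O(n)}$, two releasing steps $g<h$ start at points with the same label. Then
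$$s_{h,j}\le2s_{g,j}+\zeta\qquad\text{for all }j .$$

Since $r_g\ge1/\chi$, we have $r_h\le3r_g$. Lemma 3.3(a) then gives $r_g/2\le r_k\le6r_g$ for $g\le k\le h$. Apply Lemma 4.2 to steps $g,\dots,h-1$ with $r=r_g$, and choose $l$ with $q_l=q\ge q_*$. We obtain

$$q\lesssim s_{l+1}^Tv_l\le2s_h^Tv_l+E\le4s_g^Tv_l+2\zeta\|v_l\|_1+E\le5E+2\zeta\|v_l\|_1 .$$

The last inequality is (4.3) with $i=g$ and $k=l$. But $E\lesssim B^{-3}q$, and $\zeta\|v_l\|_1$ is an arbitrarily small multiple of $q_*$ when $C$ is large. This is a contradiction.

*Second choice.* Discard fewer than $m$ steps so that the block begins with a releasing step. Whenever $r_k$ exceeds twice its value at the start of the current sub-block, remove the step responsible and begin a new sub-block. This produces $O(L)$ sub-blocks. Each satisfies the hypotheses of Lemma 4.2 with $r\ge1/\chi$, and $q\le2^{O(L)}$ by Lemmas 3.3(b) and 3.4.

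Apply Corollary 4.3 with $\psi=q_*/4$. Removing $K=O(mL)$ steps from a sub-block leaves at most $K+1$ sub-blocks in which every $q_l$ is at most $\max\{q/B,\,q_*/2\}$. After $D=O(1+L/\log B)$ repetitions no releasing step remains, so each remaining sub-block has fewer than $m$ steps. Thus $B\lesssim mL(K+1)^D$, and
$$\log B\lesssim(1+L/\log B)\log(mL).$$
Since $m\le2^L$, this fails when $\log B$ is a large constant multiple of $\sqrt{L\log(mL)}$. ∎

It remains to find quiet blocks.

**Lemma 4.5:** Let a nonincreasing sequence $\xi_k$ and $N$ given numbers lie in $[0,2^{O(L)}]$, and let $0<\varepsilon<1$. The sequence splits into $O(NL/\varepsilon)$ consecutive pieces with the following property. If a given number $\gamma$ is at most some term of a piece, then the total decrease over that piece is at most $\varepsilon(\xi_l-\gamma+\phi)$ for every term $\xi_l$ of the piece.

**Proof:** For each $\gamma$, cut the range at the points $\gamma+\phi((1+\varepsilon)^i-1)$, $i\ge0$, into intervals closed on the left. Group the terms that no cut separates. The $i$-th interval for $\gamma$ has length $\varepsilon\phi(1+\varepsilon)^i$, which is at most $\varepsilon(\xi-\gamma+\phi)$ for each $\xi$ in it. ∎

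**Theorem 4.6:** Let $B\ge m$ and $\eta\le1/(2B)$. If a block uses at most $N$ working sets and contains no $\eta$-quiet block of $B$ steps, then it has $O(BN^2L^2/\eta^4)$ steps.

**Proof:** Put $\varepsilon=\eta^2/256$. Apply Lemma 4.5 to the sequence $P_k$ and the numbers $P_k^*$. It suffices to bound each piece by $O(BNL/\varepsilon)$ steps.

Take a piece with at least $B$ steps, and let $\Delta$ be its total decrease. It contains a releasing step, so $\Delta\ge\phi$. Hence

$$\Delta\le2\varepsilon(P_l-P_k^*) \tag{4.6}$$

for each of its steps $k$ and iterates $l$.

We claim that every iterate $l$ at least $B$ steps from the start of the piece has $\alpha r_l>\Delta/\sqrt\varepsilon$. Suppose not, and proceed backward from $l$ through $B$ steps. Assume inductively that $\alpha r_{k+1}\le2\Delta/\sqrt\varepsilon$. By (3.1), (3.2) and Lemma 3.3(a),
$$P_{k+1}-P_k^*\le2\alpha r_{k+1}+\tfrac12\|d_k\|_M^2 .$$
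With (4.6) this gives $\|d_k\|_M^2\ge\Delta/(2\varepsilon)$. Lemma 3.3(c) then gives $\lambda_k\le2\sqrt\varepsilon\le\eta$. Consequently $r_k\le(1-\eta)^{-B}r_l\le2r_l$, and the induction continues. In all these steps
$$\alpha r_k\le4\sqrt\varepsilon\,\|d_k\|_M^2\le\eta\sigma_k .$$
Thus they form an $\eta$-quiet block of $B$ steps, which is excluded. The claim follows.

Discard the first $B$ steps of the piece. In the rest $r_{k+1}\le2r_k$, since otherwise Lemma 3.3(c) would give $\Delta\ge\alpha r_k/2$. Let $P'$ be the last value of $P$ in the piece, and put $R_k=\alpha r_k+2(P_k-P')$. By Lemma 3.3(c) again,

$$R_k-R_{k+1}\ge\frac{\alpha\lambda_k\delta_k^2}{2r_k},\qquad \alpha r_k\le R_k\le\alpha r_k+2\Delta .$$

Apply Lemma 4.5 to $R_k$ and the numbers $\alpha r_k^*$. Over each of the resulting smaller pieces, $R$ decreases by at most $\varepsilon(\alpha(r_k-r_k^*)+3\Delta)$, for any step $k$ in it. Within such a piece we therefore have

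$$\alpha\max\{r_k-r_l,\ \lambda_k\delta_k^2/r_k\}\le2\varepsilon\alpha(r_k-r_k^*)+3\Delta. \tag{4.7}$$

Multiply by $\tau_k\le1$. By (4.6) and Lemma 3.2 the result is at most $6\varepsilon\sigma_k$, which gives the second condition in (4.1).

For the first condition, put $G=\alpha\delta_k^2/r_k$. Since $r_k-r_k^*\le r_k-\rho_k\le\delta_k^2/r_k$, (4.7) gives $\lambda_kG\le2\varepsilon G+3\Delta$. Also $\lambda_k^2\|d_k\|_M^2\le2\Delta$ and $\Delta\le2\varepsilon\sigma_k\le2\varepsilon(\|d_k\|_M^2+2G)$. Therefore
$$\lambda_k^2(\|d_k\|_M^2+2G)\le4\varepsilon G+8\Delta\le18\varepsilon(\|d_k\|_M^2+2G),$$
so $\lambda_k\le\eta$. Each of the $O(NL/\varepsilon)$ smaller pieces is thus $\eta$-quiet and has fewer than $B$ steps. ∎

We can now prove the main theorem.

**Theorem 4.7:** If (QP) is regular or infeasible, the method stops within the number of steps (1.1). It returns the solution in the first case and a Farkas certificate in the second.

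**Proof:** The signs of $Ax-b$ leave at most two possibilities for the working set. Hence $N=\min\{2^m,\,2(2m+1)^n\}$ bounds both the number of working sets and the number of sets $J$.

For feasible iterates we use [5, Theorems 3.3 and 3.10 and their proofs]. On a regular problem, a step from a feasible point has $d\ne0$, is a descent step for $P$, satisfies $A_Id=0$, and deletes at most one index.

By Lemma 3.4, $\alpha$ takes $O(L)$ values. Fix one. A step with $\lambda\ge1$ satisfies $P>P(x^{(I)},\alpha)\ge\bar P$, which can happen only once for each $I$. Remove these steps, of which there are at most $N$. By Lemma 3.3(a), each remaining run consists of steps between feasible points, at most one step that leaves the feasible region, and then a block.

The steps between feasible points are counted as in [5, Theorem 4.13]. Each makes a new constraint tight, so $|J|$ never decreases, and it increases if no index is deleted. After a deletion, instruction 2 and the strict convexity of $P$ give $\bar P<f(x^{(J)})$. The same $J$ therefore cannot recur at a feasible point. Thus a run has at most $N+m$ such steps.

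Theorems 4.4 and 4.6 bound the block by $O(B^{41}N^2L^2)$ steps. The total is $(mNLB)^{O(1)}$, which is (1.1). The last assertion follows from instructions 1 and 3. ∎

Regularity was used only at feasible iterates. Without it, (1.1) still bounds the number of steps before the method stops or first becomes feasible.

## 5. NEWTON'S METHOD FOR LINEAR INEQUALITIES

Now minimize $r(x)=\|(Ax-b)_+\|$ itself, as in [4]. Choose $J_+\subseteq I\subseteq J$ by a fixed rule depending on the signs of $Ax-b$. Set $d=-A_I^+(A_Ix-b_I)$, where $A_I^+$ is the pseudoinverse, and search exactly along $d$. Stop at a minimizer. A regularizing term $x_i^2$, as in [6,8], can be included in $r^2$ as $(x_i)_+^2+(-x_i)_+^2$.

Assume that the level sets of $r$ are bounded. In this section $\chi=2^L$ bounds $m$, all $\|AA_I^+\|$, and $\|Ax-b\|$ on the initial level set. The condition on the negative parts of the $t^{(I)}$ is kept. Determinant estimates as in Lemma 2.1 again give $L=O(n\log(mnH))$.

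**Theorem 5.1:** Under these assumptions, if the method meets $N$ distinct working sets, it stops within
$$\min\big\{(mL)^{O(n)},\ N\,(mL)^{O(\log L)}\big\}$$
steps. In particular it needs at most $2^{m+o(m)}$ steps when $L=m^{O(1)}$.

**Proof:** Take $f=0$, $\alpha=1$ and $u=0$ in the earlier notation, so that $P=r$ and $\sigma=\delta^2/r$. Parts (a)–(c) of Lemma 3.3 remain valid, with $\|d\|_M=0$. We ignore the final step.

Suppose that $\lambda\ge1$. Let $e$ be the violation outside $I$ at $x+d$, and let $t_-=(-t)_+$. The derivative of $r^2/2$ along $d$ at $x+d$ is nonpositive, so
$$\|e\|^2\le e^TAd\le\|t_-\|^2+t_-^Ts\le\|t_-\|^2+\delta^2/4 .$$
Hence $\bar r^2\le\rho^2+\delta^2/4$. Together with Lemma 3.3(c) for $\lambda<1$, this gives

$$\tfrac14\min\{1,\lambda\}\,\sigma\le r-\bar r\le\lambda\sigma. \tag{5.1}$$

If $t\ge0$ and $\lambda\ge1$, the same calculation gives $e=0$, so $x+d$ is optimal and the step is final. If $t\ge0$ and $\lambda<1$, then $e^TAd=(1-\lambda)\delta^2>0$ at $\bar x$, and $J_+$ grows strictly. A releasing step has $r^2-\bar r^2\ge\delta^4/\|Ad\|^2\ge\chi^{-4}$, so it lowers $r$ by at least some $\phi=2^{-O(L)}$. These are the remaining facts used in Lemma 4.2, Corollary 4.3 and Theorem 4.4, so those results apply here.

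Apply Lemma 4.5 to $r_k$ and the numbers $\rho_k$, with $\varepsilon$ small. Consider a piece with at least $m$ steps, and let $\sigma_*$ be its least $\sigma_k$. As in (4.6), its decrease is at most $2\varepsilon\min_k(r_k-\rho_k)\le2\varepsilon\sigma_*$. Its values $r_k$ therefore differ by a factor less than two. By (5.1), any run in it with decrease $\Delta$ is an $\eta$-quiet block with
$$\eta=4\Delta/\sigma_*\le8\varepsilon .$$
Taking $8\varepsilon=B^{-10}$, with $B$ from Theorem 4.4, proves the first bound, since $N\le(2m+1)^n$.

For the second bound take $8\varepsilon=B^{-20}$, with a large $B\ge m$ to be fixed below. Consider a run of at most $B$ steps with decrease $\Delta\ge\phi$. In Corollary 4.3 let $r$ be the first value of the piece, and let $\psi=\phi^2\sqrt{\phi/\chi}$. Then $\psi\le r\Delta\sqrt\eta$ and $q\le4r\Delta$. Apart from $K=O(mL)$ steps, the steps of the run therefore have total decrease
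$$O(mB^3\sqrt\eta\,\Delta)\le\eta^{1/4}\Delta .$$
Removing the exceptional steps leaves at most $K+1$ runs, each with parameter at most $\eta^{5/4}$.

After $D=O(\log L)$ repetitions every run has decrease below $\phi$, and so has fewer than $m$ steps. The original run thus has fewer than $m(K+1)^D$ steps. Since $K$ and $D$ do not depend on $B$, we may take $B=m(K+1)^D$. Every piece then has fewer than $B$ steps, and there are $O(NLB^{20})$ pieces. ∎

## 6. LOWER BOUNDS

We return to the method of Section 2. The first example shows that $L$ cannot be removed from Theorem 4.7.

**Theorem 6.1:** For every $K\ge1$ there is a regular problem with $n=2$, $m=3$ and $M$ the identity, together with starting data, such that $L=O(K)$ and the method takes at least $K$ steps. The unconstrained minimizer is strictly feasible, so $P$ is exact for every $\alpha>0$.

**Proof:** Let $\varepsilon=1000^{-K}/4$, $\alpha_0=1$ and
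$$A=\begin{pmatrix}0&1\\ \varepsilon&2\varepsilon-1\\ 1&2\end{pmatrix},\quad b=\begin{pmatrix}-1\\-1\\ \varepsilon\end{pmatrix},\quad \hat x=\begin{pmatrix}-4/\varepsilon\\-2\end{pmatrix},\quad x^0=\begin{pmatrix}-1/2\\1/2\end{pmatrix}.$$
Then $A\hat x<b$. The first two rows are independent, and their constraints imply that the third is slack. Hence the problem is regular. Lemma 2.1 gives $L=O(K)$.

At $\theta x^0$ with $2\varepsilon<\theta\le1$, all three constraints are violated. Since $A^Tb=0$, we have $x^{(I)}=0$ and $t=(1,1,-\varepsilon)^T$, so the method does not stop there. Moreover $1\le r\le2$ and $\theta/\sqrt2\le\delta\le\theta$. The vector $u$ is the shortest solution of $A^Tu=\hat x$. Comparison with the solution $(8/\varepsilon-2,\,0,\,-4/\varepsilon)^T$ gives $\|u\|\le9/\varepsilon$.

Suppose that the iterates so far are $\theta_ix^0$, with $1=\theta_0>\dots>\theta_k\ge1000^{-k}$ and $k<K$. The preceding bounds and (2.2) give $\alpha\le260/(\varepsilon\theta_k)$ in step $k$. At $\theta=\theta_k/1000>2\varepsilon$,
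$$\frac{d}{d\theta}P(\theta x^0,\alpha)\le\frac\theta2+1-\frac2\varepsilon+\alpha\theta<0 .$$
By convexity and descent, $\theta_k/1000<\theta_{k+1}<\theta_k$. Induction completes the proof. ∎

The second example adapts a standard one for the simplex method. The polytope is a deformed product [1], in the parabolic form of [2], and the scaling of rows is a familiar device.

**Theorem 6.2:** Let $n=2h$ and $m=ph$, where $p\ge4$ is even. There is a regular problem, with starting data and $L=m^{O(1)}$, on which the method takes at least $p^h-1$ steps. For $m\ge n^2$ this is $(mL)^{\Omega(n)}$.

**Proof:** The variables are $(\xi_i,\upsilon_i)$, $1\le i\le h$, and we put $\xi_0=0$. For given $i$, write $\xi=\xi_{i-1}$ and $K=p^{i-1}$, and define, for $1\le j\le p$,
$$w_j=(j-1)K+\xi\quad(j\text{ odd}),\qquad w_j=jK-1-\xi\quad(j\text{ even}).$$
These numbers increase strictly with $j$ when $0\le\xi\le K-1$. Require $(\xi_i,\upsilon_i)$ to lie in the polygon with vertices $(w_j,\,w_j^2-\xi^2)$. The side joining vertices $j$ and $j'$ lies on
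$$\upsilon_i=(w_j+w_{j'})\xi_i-(w_jw_{j'}+\xi^2).$$
Since $j$ and $j'$ have opposite parity, the first bracket is constant and the second is affine in $\xi$. We thus obtain $m$ linear inequalities with integer coefficients. Their block triangular form shows that the problem is regular. At the vertices of the polytope, $\xi_h$ takes each of the values $0,\dots,p^h-1$ once.

Order the inequalities by $i$, putting the side $\{1,p\}$ first within each polygon. At a vertex, the first inequality whose release increases $\xi_h$ leads to the next value, and likewise for a decrease. This follows by induction on $h$. Indeed, a release in an earlier polygon changes $\xi_h$ by plus or minus the change in $\xi_{h-1}$. If no such release improves $\xi_h$, then $\xi_{h-1}$ is extreme, and the release chosen in the last polygon leads to $w_{j\pm1}=w_j\pm1$.

The vertex multipliers for the objective $-\xi_h$ are nonzero. By Cramer's rule their absolute values lie in $[2^{-\ell},2^\ell]$ for an integer $\ell=m^{O(1)}$. Multiply the $i$-th inequality by $2^{(2\ell+2)i}$. The first negative multiplier is then at least four times as large in absolute value as each later one.

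Take $f=\frac12\|x\|^2-R\xi_h$. For a large $R=2^{m^{O(1)}}$, each vertex multiplier is within a factor $3/2$ of its value for $-R\xi_h$. Also $f$ has negative slope along the whole of each edge on which $\xi_h$ increases. For a large $\alpha_0=2^{m^{O(1)}}$, the line-search stops at the end of the edge. At a vertex $x=x^{(J)}$, so instruction 2 has no effect. Started at $\xi_h=0$, the method therefore visits every vertex. ∎

When both $m$ and $n$ are fixed, these results place the worst case between $\Omega(L)$ and a polynomial in $L$. We have not determined whether it is linear.
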